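\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Bernstein--von Mises Theorem\\ for $g$-Priors and Nonlocal Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the Bernstein--von Mises theorem of Fang and Ghosh for linear regression under hierarchical $g$-priors. A single bound on a posterior mean settles both the known and the unknown variance cases. The condition $p=O(n^{1/4})$ on the number of covariates is relaxed to $p=o(n^{1/2})$, which is shown to be necessary when the variance is known. Their theorem for nonlocal priors is also proved directly, without quoting model selection consistency.
\end{abstract}

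\section{Introduction}

A Bernstein--von Mises (BVM) theorem says that in large samples the posterior is close to a normal distribution, centered at an efficient estimator and having the covariance matrix of that estimator. It is the usual justification for reading credible sets as confidence sets.

Several such results allow the dimension of a linear model to grow. \citet{Bontemps} treats Gaussian regression with known variance, under smooth priors and under the $g$-prior of \citet{Zellner} with nonrandom $g$. \citet{Castillo} treat sparse priors. For the hierarchical $g$-priors of \citet{Liang}, posterior consistency is studied by \citet{Sparks}, and the BVM theorem is due to \citet{FG}, who also consider the nonlocal priors of \citet{JR}.

Our aim is to simplify the proof of \citet{FG}. They restrict the data to events described by chi-squared tail bounds, truncate the shrinkage factor $\omega=(1+g)^{-1}$, and estimate a ratio of integrals. For unknown variance they carry out these steps a second time and then compare a multivariate $t$ density with a normal density.

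We keep their use of the convexity of the squared Hellinger distance and replace the rest by one observation: the posterior mean of $\omega Y^TP_XY/\sigma^2$ is $O(p)$, whatever the values of $Y$ and $\sigma^2$. This quantity controls both the shift in the posterior of $\beta$ and the shift in the posterior of $\sigma^2$. No truncation, exponential tail bound or $t$ density is then needed. Bounds of this kind belong to the theory of minimax shrinkage estimation \citep{Strawderman,Maruyama}, and the integration by parts that we use appears in \citet[equations (3.3)--(3.5) and the proof of Lemma 3.2]{MM}. We claim no novelty for the bound, and we prove it in full. Our contribution is the reduction of the BVM theorem to it.

Section 2 collects a few standard facts. The results for $g$-priors are stated in Section 3 and the result for nonlocal priors in Section 4. Section 5 is a brief discussion, and Section 6 contains all the proofs.

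\section{Some Preliminary Results}

\subsection{Hellinger distance}
For densities $p_1,p_2$, let $H^2(p_1,p_2)=\int(\sqrt{p_1}-\sqrt{p_2})^2d\mu$ and $TV(p_1,p_2)=\frac12\int|p_1-p_2|\,d\mu$. Recall that $H^2$ is convex in each argument, that $TV^2\le H^2\le 2\,TV\le 2$, and that $H^2$ is at most the Kullback--Leibler divergence. The divergence of $N_p(\mu+\Delta,v\Sigma)$ from $N_p(\mu,\Sigma)$ is $\frac p2(v-1-\log v)+\frac12\Delta^T\Sigma^{-1}\Delta$. Since $-\log v\le 1/v-1$,
\begin{equation}\label{gauss}
H^2\big(N_p(\mu+\Delta,v\Sigma),N_p(\mu,\Sigma)\big)\le \frac{p(v-1)^2}{2v}+\frac12\Delta^T\Sigma^{-1}\Delta ,\qquad v>0.
\end{equation}

\subsection{Notations}
The design matrix $X$ is $n\times p$, nonrandom and of rank $p=p_n$. We write $\hat\beta=(X^TX)^{-1}X^TY$ and $P_X=X(X^TX)^{-1}X^T$. The data are generated as
\[
Y=X\beta_0+\sigma_0z,\qquad z\sim N_n(0,I_n),
\]
with $\sigma_0>0$ fixed, and $E_0$ is expectation under this model.

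The symbols $E$ and $O_P$ refer to the joint law obtained by drawing $Y$ from the true model and then drawing the parameters from the posterior given $Y$. In particular, $E[\,\cdot\mid Y]$ is posterior expectation. By Markov's inequality, a nonnegative variable whose posterior mean is at most $K_n$ for every $Y$ is $O_P(K_n)$. By Chebyshev's inequality, $\chi^2_m=m+O_P(\sqrt m)$.

\section{Bernstein--von Mises theorem for $g$-prior}

For fixed $a,b>0$, the hierarchical model is
\[
Y\mid\beta,\sigma^2\sim N(X\beta,\sigma^2I_n),\qquad
\beta\mid g,\sigma^2\sim N\big(0,g\sigma^2(X^TX)^{-1}\big),\qquad
\pi(g)\propto \frac{g^{b-1}}{(1+g)^{a+b}},
\]
so that $\omega=(1+g)^{-1}$ has a $\mathrm{Beta}(a,b)$ prior. Put
\[
\lambda=\sigma_0^2/\sigma^2,\qquad \Sigma=\sigma_0^2(X^TX)^{-1},\qquad Q=Y^TP_XY/\sigma_0^2=\hat\beta^T\Sigma^{-1}\hat\beta .
\]
Normal conjugacy gives
\begin{equation}\label{beta}
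\beta\mid\omega,\sigma^2,Y\sim N\Big((1-\omega)\hat\beta,\ \frac{1-\omega}{\lambda}\,\Sigma\Big).
\end{equation}
With $\beta$ integrated out, $Y\sim N(0,\sigma^2(I_n+gP_X))$. The likelihood of $(\omega,\sigma^2)$ is therefore proportional to
\begin{equation}\label{lik}
\sigma^{-n}\omega^{p/2}\exp\Big\{-\frac{Y^T(I_n-P_X)Y+\omega Y^TP_XY}{2\sigma^2}\Big\}.
\end{equation}
Our assumptions are
\begin{equation}\label{cond}
\liminf_{n\to\infty}\frac{\beta_0^TX^TX\beta_0}{n}>0\qquad\text{and}\qquad p=o(n^{1/2}).
\end{equation}
They are implied by those of Theorems 1 and 2 of \citet{FG}, namely $\beta_0^TX^TX\beta_0\asymp n$, $p\to\infty$ and $p=O(n^{1/4})$.

\subsection{Fixed $\sigma^2$ case}

The following bound requires no assumption on the data.

\begin{lemma}\label{shrink}
For every $Y$ and every $\sigma^2>0$,
\[
E[\lambda\omega Q\mid\sigma^2,Y]\le\frac{p+2a}{\min(b,1)} .
\]
\end{lemma}

\begin{theorem}\label{known}
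Let $\sigma^2=\sigma_0^2$ be known. Under \eqref{cond}, as $n\to\infty$,
\[
E_0H^2\big(\pi(\beta\mid\sigma^2,Y),\,N(\hat\beta,\sigma^2(X^TX)^{-1})\big)\to0 .
\]
\end{theorem}

\begin{remark}\label{sharp}
If $\beta_0^TX^TX\beta_0\asymp n$, then $p=o(n^{1/2})$ is also necessary for the conclusion of Theorem~\ref{known}.
\end{remark}

\subsection{Unknown $\sigma^2$ case}

Let $\sigma^2$ have the prior $IG(c/2,d/2)$, independently of $g$, with $c,d>0$ fixed. Put $R=\{d+Y^T(I_n-P_X)Y\}/\sigma_0^2$. By \eqref{lik}, the posterior of $\sigma^2$ given $\omega$ is again inverse gamma, and
\begin{equation}\label{chi}
\lambda(R+\omega Q)\mid\omega,Y\ \sim\ \chi^2_{n+c}.
\end{equation}
The only term here that involves $\omega$ is the one bounded in Lemma~\ref{shrink}. This locates $\sigma^2$.

\begin{lemma}\label{var}
If $p=O(n^{1/2})$, then $\lambda=1+O_P(n^{-1/2})$.
\end{lemma}

\begin{theorem}\label{unknown}
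Let $\sigma^2\sim IG(c/2,d/2)$. Under \eqref{cond}, as $n\to\infty$,
\[
E_0H^2\big(\pi(\beta\mid Y),\,N(\hat\beta,\sigma_0^2(X^TX)^{-1})\big)\to0 .
\]
The same holds for $\pi(\beta\mid\sigma^2,Y)$ when $H^2$ is also averaged over the posterior of $\sigma^2$.
\end{theorem}

\section{Bernstein--von Mises theorem for nonlocal priors}

In this section $\sigma^2=\sigma_0^2$ is known. A model is a set $k\subseteq\{1,\dots,p\}$, with design matrix $X_k$ and prior probability $\pi(k)$. Under model $k$ the coordinates of $\beta$ outside $k$ vanish, and $\beta_k$ has the product moment (pMoM) density
\[
f_k(\beta_k)=\frac1{Z_k}\exp\Big\{-\frac{\beta_k^TA_k\beta_k}{2\tau\sigma^2}\Big\}\prod_{i\in k}\beta_i^{2r}.
\]
Here $\tau>0$ and the integer $r\ge1$ are fixed, $A_k$ is positive definite, and $Z_k$ is the normalizing constant. Let $t$ be the support of $\beta_0$. We assume the following for all large $n$.
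\begin{enumerate}
\item[(i)] The true model $t$ and its coefficients $\beta_{0,t}$ do not depend on $n$.
\item[(ii)] $p\le n$, and the eigenvalues of $X^TX/n$ and of all the $A_k$ lie in a fixed compact subset of $(0,\infty)$.
\item[(iii)] $\pi(t)\ge\epsilon\,\pi(k)$ for all $k$, with $\epsilon>0$ fixed.
\end{enumerate}
This is the setting of Theorem 1 of \citet{JR}, which \citet{FG} adopt; see also \citet[Section 3]{Cao}. Every order $r\ge1$ is allowed here. Let $\hat\beta_t=(X_t^TX_t)^{-1}X_t^TY$. A distribution for $\beta_t$ is regarded as one for $\beta$ by setting the other coordinates to zero.

\begin{theorem}\label{nonlocal}
Under (i)--(iii), as $n\to\infty$,
\[
E_0H^2\big(\pi(\beta\mid\tau,r,\sigma^2,Y),\,N(\hat\beta_t,\sigma^2(X_t^TX_t)^{-1})\big)\to0 .
\]
\end{theorem}

\section{Discussion}

Because Lemma~\ref{shrink} is uniform in $\sigma^2$, it remains true after $\sigma^2$ is integrated out. This is why an unknown variance adds only Lemma~\ref{var} to the argument. It also avoids a difficulty in the original treatment. The proof of Lemma 5 of \citet{FG} assumes that the truncation parameter $t_n$ is at least of order $\sqrt n\log n$, whereas their Theorem 2 takes $t_n=p\log^2n$ with $p=O(n^{1/4})$.

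For nonlocal priors, the original proof quotes model selection consistency and a moment limit from \citet{JR}. Ours uses neither, and it treats underfitted and overfitted models by the same estimate. We do not address nonlocal priors with unknown variance.

\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{shrink}:}
Let $s=a+p/2$ and $q=\lambda Q/2$. By \eqref{lik}, the density of $\omega$ given $(\sigma^2,Y)$ is proportional to
\[
\rho(\omega)=\omega^{s-1}(1-\omega)^{b-1}e^{-q\omega},\qquad 0<\omega<1 .
\]
The function $G(\omega)=\omega^s(1-\omega)^{b-1}(e^{-q\omega}-e^{-q})$ tends to zero at both ends of $(0,1)$. Put $u=1-e^{-q(1-\omega)}$, so that $0\le u\le\min\{1,q(1-\omega)\}$. Then
\[
G'(\omega)=\Big\{su+(1-b)\frac{\omega u}{1-\omega}-q\omega\Big\}\rho(\omega)
\le\big\{s-\min(b,1)\,q\omega\big\}\rho(\omega).
\]
Integrating over $(0,1)$ gives $0\le s-\min(b,1)\,E[q\omega\mid\sigma^2,Y]$, which is the claim. \qed

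\bigskip
\noindent\textbf{Proof of Lemma \ref{var}:}
Lemma~\ref{shrink} gives $\lambda\omega Q=O_P(p)=O_P(\sqrt n)$. Subtracting this term from \eqref{chi} leaves $\lambda R=n+O_P(\sqrt n)$. Under the true model $R-d/\sigma_0^2\sim\chi^2_{n-p}$, so $R=n+O_P(\sqrt n)$ as well. The ratio of these two relations is $\lambda=1+O_P(n^{-1/2})$. \qed

\bigskip
\noindent\textbf{Proof of Theorems \ref{known} and \ref{unknown}:}
In both cases $\lambda=1+O_P(n^{-1/2})$: for known variance $\lambda=1$, and otherwise Lemma~\ref{var} applies. Hence $\omega Q=O_P(p)$ by Lemma~\ref{shrink}. Next, $\sqrt Q\ge\|X\beta_0\|/\sigma_0-\|P_Xz\|$ and $\|P_Xz\|^2\sim\chi^2_p$, so \eqref{cond} gives $1/Q=O_P(1/n)$. It follows that
\[
\omega=O_P(p/n),\qquad \omega^2Q=O_P(p^2/n),\qquad v:=\frac{1-\omega}{\lambda}=1+O_P(n^{-1/2}).
\]
By \eqref{gauss} and \eqref{beta},
\[
D:=H^2\big(\pi(\beta\mid\omega,\sigma^2,Y),N(\hat\beta,\Sigma)\big)
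\le\frac{p(v-1)^2}{2v}+\frac{\omega^2Q}{2}=O_P\Big(\frac{p^2}{n}\Big).
\]
Since $p^2/n\to0$ and $D\le2$, we have $ED\to0$. By convexity of $H^2$,
\[
E_0H^2\big(\pi(\beta\mid Y),N(\hat\beta,\Sigma)\big)
\le EH^2\big(\pi(\beta\mid\sigma^2,Y),N(\hat\beta,\Sigma)\big)\le ED ,
\]
and both theorems follow. \qed

\bigskip
\noindent\textbf{Proof of Remark \ref{sharp}:}
Suppose that $p/\sqrt n$ is bounded away from zero along a subsequence, and work along it. Keep the notation of the proof of Lemma~\ref{shrink}, with $\lambda=1$. For $s>1$ the function $(1-\omega)\rho(\omega)$ vanishes at both ends and has derivative $\{(s-1)g-b-q(1-\omega)\}\rho(\omega)$. Hence $E[g\mid Y]\le(b+Q/2)/(s-1)$. The noncentral chi-squared variable $Q$ has mean of exact order $n$ and variance $O(n)$. Therefore $1/\omega=1+g=O_P(n/p)$, and $1/(\omega\sqrt Q)=O_P(\sqrt n/p)=O_P(1)$.

The half-space $\{\beta:\hat\beta^T\Sigma^{-1}(\beta-\hat\beta)<0\}$ has probability $1/2$ under $N(\hat\beta,\Sigma)$. Under \eqref{beta} it has probability $\Phi(\omega\sqrt{Q/(1-\omega)})$, where $\Phi$ is the standard normal distribution function. So the distances between the posterior and $N(\hat\beta,\Sigma)$ satisfy
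\[
(E_0H^2)^{1/2}\ge E_0TV\ge E\,\Phi(\omega\sqrt Q)-\tfrac12 ,
\]
and the right side is bounded away from zero. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{nonlocal}:}
Below, $C$ is a positive constant that does not depend on $n$ or $k$ and may change from line to line. Write $N_t$ for the normal distribution in the theorem. With $w=X(\beta-\beta_0)/\sigma$, the likelihood ratio of $\beta$ to $\beta_0$ is $L(\beta)=\exp(z^Tw-\|w\|^2/2)$. Put $m_k=\int Lf_k\,d\beta_k$, so that $\pi(k\mid Y)\propto\pi(k)m_k$.

\medskip
\noindent\emph{The true model.}
By (i) and (ii), $f_t(\beta_{0,t})\ge1/C$ and $\|\nabla f_t\|\le C$ everywhere. Let $h=f_t/f_t(\beta_{0,t})$ and $\delta=\int|h-1|\,dN_t$. Then
\[
E_0\delta\le C\,E_0\!\int\|\beta_t-\beta_{0,t}\|\,dN_t\le C\big\{2\sigma^2\operatorname{tr}(X_t^TX_t)^{-1}\big\}^{1/2}\to0 .
\]
On model $t$ we have $L\,d\beta_t=L(\hat\beta_t)\det\{2\pi\sigma^2(X_t^TX_t)^{-1}\}^{1/2}\,dN_t$, and $L(\hat\beta_t)\ge L(\beta_0)=1$. Thus $\pi(\beta_t\mid t,Y)$ has density $h/\bar h$ with respect to $N_t$, where $\bar h=\int h\,dN_t$. Since $\int|h/\bar h-h|\,dN_t=|1-\bar h|\le\delta$,
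\begin{equation}\label{true}
TV\big(\pi(\beta_t\mid t,Y),N_t\big)\le\delta,\qquad n^{|t|/2}m_t\ge(1-\delta)/C .
\end{equation}

\medskip
\noindent\emph{The other models.}
Fix $k\ne t$, and let $j\ge1$ be the size of the symmetric difference of $k$ and $t$. Note that $|k\cup t|\le|t|+j\le Cj$. Put $W_k=\|P_{X_{k\cup t}}z\|^2\sim\chi^2_{|k\cup t|}$. On model $k$ the vector $w$ lies in the column space of $X_{k\cup t}$, so $z^Tw\le\sqrt{W_k}\,\|w\|\le\frac58W_k+\frac25\|w\|^2$. By (ii), for some fixed $\kappa>0$,
\[
L(\beta)\le e^{5W_k/8-\|w\|^2/10}\le e^{5W_k/8}\prod_{i\in k\cup t}e^{-\kappa n(\beta_i-\beta_{0,i})^2}.
\]
The upper bound on the eigenvalues of $A_k$ gives $Z_k\ge C^{-|k|}$, and so $f_k\le C^{|k|}\prod_{i\in k}\beta_i^{2r}$. The resulting bound on $m_k$ factorizes over coordinates:
\begin{itemize}
\item each $i\in k\cap t$ contributes $\int x^{2r}e^{-\kappa n(x-\beta_{0,i})^2}dx\le Cn^{-1/2}$;
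\item each $i\in k\setminus t$ contributes $\int x^{2r}e^{-\kappa nx^2}dx\le Cn^{-3/2}$;
\item each $i\in t\setminus k$ contributes $e^{-\kappa n\beta_{0,i}^2}\le Cn^{-2}$.
\end{itemize}
Hence $n^{|t|/2}m_k\le C^jn^{-3j/2}e^{5W_k/8}$.

We sum over models after taking a fractional power, a device familiar from the theory of posterior consistency \citep{Walker}. The map $x\mapsto x^{3/4}$ is subadditive, $E_0e^{15W_k/32}=4^{|k\cup t|}$, and there are $\binom pj\le n^j$ models for each $j$. Therefore
\begin{equation}\label{false}
E_0\Big(n^{|t|/2}\sum_{k\ne t}m_k\Big)^{3/4}\le\sum_{j\ge1}n^jC^jn^{-9j/8}=\sum_{j\ge1}\big(Cn^{-1/8}\big)^j\to0 .
\end{equation}

By (iii), \eqref{true} and \eqref{false},
\[
TV\big(\pi(\beta\mid Y),N_t\big)\le\delta+\pi(k\ne t\mid Y)\le\delta+\frac1\epsilon\sum_{k\ne t}\frac{m_k}{m_t}\to0
\]
in probability. Since $H^2\le2\,TV\le2$, the theorem follows by bounded convergence. \qed

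\begin{thebibliography}{99}

\bibitem[Bontemps(2011)]{Bontemps}
D.~Bontemps. Bernstein--von Mises theorems for Gaussian regression with increasing number of regressors. \emph{Annals of Statistics}, 39:2557--2584, 2011.

\bibitem[Cao et~al.(2020)]{Cao}
X.~Cao, K.~Khare, and M.~Ghosh. High-dimensional posterior consistency for hierarchical non-local priors in regression. \emph{Bayesian Analysis}, 15:241--262, 2020.

\bibitem[Castillo et~al.(2015)]{Castillo}
I.~Castillo, J.~Schmidt-Hieber, and A.~van der Vaart. Bayesian linear regression with sparse priors. \emph{Annals of Statistics}, 43:1986--2018, 2015.

\bibitem[Fang and Ghosh(2024)]{FG}
X.~Fang and M.~Ghosh. Bernstein von-Mises theorem for g-prior and nonlocal prior. arXiv:2401.14584, 2024.

\bibitem[Johnson and Rossell(2012)]{JR}
V.~E. Johnson and D.~Rossell. Bayesian model selection in high-dimensional settings. \emph{Journal of the American Statistical Association}, 107:649--660, 2012.

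\bibitem[Liang et~al.(2008)]{Liang}
F.~Liang, R.~Paulo, G.~Molina, M.~A. Clyde, and J.~O. Berger. Mixtures of $g$ priors for Bayesian variable selection. \emph{Journal of the American Statistical Association}, 103:410--423, 2008.

\bibitem[Maruyama(1998)]{Maruyama}
Y.~Maruyama. A unified and broadened class of admissible minimax estimators of a multivariate normal mean. \emph{Journal of Multivariate Analysis}, 64:196--205, 1998.

\bibitem[Maruyama and Matsuda(2023)]{MM}
Y.~Maruyama and T.~Matsuda. Minimaxity under half-Cauchy type priors. arXiv:2308.09339, 2023.

\bibitem[Sparks et~al.(2015)]{Sparks}
D.~K. Sparks, K.~Khare, and M.~Ghosh. Necessary and sufficient conditions for high-dimensional posterior consistency under $g$-priors. \emph{Bayesian Analysis}, 10:627--664, 2015.

\bibitem[Strawderman(1971)]{Strawderman}
W.~E. Strawderman. Proper Bayes minimax estimators of the multivariate normal mean. \emph{Annals of Mathematical Statistics}, 42:385--388, 1971.

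\bibitem[Walker(2004)]{Walker}
S.~Walker. New approaches to Bayesian consistency. \emph{Annals of Statistics}, 32:2028--2043, 2004.

\bibitem[Zellner(1986)]{Zellner}
A.~Zellner. On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}, pages 233--243. North-Holland, 1986.

\end{thebibliography}

\end{document}
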